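\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mr}{\mathrm}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{Load and Renewable-Following from Generator Measurements: Decentralized Linear Feedback Is Worst-Case Near-Optimal in Lossless Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generators must follow loads and renewables that they do not measure. This paper asks how much of a network's capacity remains usable under that restriction. We study the nonlinear differential algebraic equation (NDAE) model with fourth-order machines and constant-power demand. Reactive demand is nonnegative, there are no shunts or actuator limits, and bus voltages must stay in $[\nu,1]$ with $5/6\le\nu<1$. A controller is $\rho$-competitive if it respects the voltage limits for all demand signals within $1/\rho$ times the set that an omniscient dispatcher can serve. Let $\kappa$ be the ratio of the total short-circuit level of the machines to that of the weakest bus. For lossless networks of any topology and machines without transient saliency, an explicit decentralized linear high-gain feedback, computed without network data, is $\nu^{-2}(3+\sqrt{2+\ln\kappa})$-competitive. It keeps the NDAE of index one and restores the frequency. For large $\kappa$ its ratio is at most $(\nu^{-2}+o(1))\sqrt{\frac12\ln\kappa}$. Conversely, on some such networks, every deterministic controller that measures only generator variables has ratio at least $(\nu^{2}-o(1))\sqrt{\frac12\ln\kappa}$, even if it is centralized, nonlinear, and knows the network. With bounded saliency and line $R/X$ ratios at most $\tau\le1/2$, the same feedback structure attains $O(\kappa^{2\tau^2}\sqrt{\ln\kappa})$, and a power $\kappa^{c\tau^2}$ is unavoidable in the worst case.
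\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ind} and solar generation make the net demand of a power network harder to predict, both in its total and in its location. Between two dispatch decisions, the generators must absorb these changes by feedback while preserving frequency and voltage. This task is known as \textit{load and renewable-following control} (LRFC). Its natural setting is the nonlinear differential algebraic equation (NDAE) model, which retains the power flow equations and with them the possibility of voltage collapse.

Nugroho and Taha \cite{NT} propose a simple architecture for this model: one linear gain, independent of the operating point, that acts on the generators' internal states. In their simulations the gain turns out to be decentralized, and it withstands larger disturbances than automatic generation control (AGC) and a linear quadratic regulator (LQR). Their findings raise two questions. How large a part of the network's capacity can such a feedback be guaranteed to use? And could a more elaborate controller with the same measurements use more?

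Several lines of research bear on these questions. Decentralized gains that dominate a bounded interconnection go back to \cite{Davison} and are designed for reduced power network models in \cite{Siljak}. Decentralized integral frequency control, which amounts to rotor angle feedback, is analyzed in \cite{Weitenberg,ZM} with an emphasis on frequency and dispatch cost. The recent study \cite{Yang} gives decentralized, equilibrium-free stability conditions for NDAEs, assuming that the algebraic equations are nonsingular on the region considered. Solvability of those equations is certified in \cite{BZ,Wang,CS} for fixed source voltages and in \cite{SP} for lossless radial networks. Closest to our question, \cite{KS} computes the largest disturbance set that a given control and communication structure accommodates, for affine policies on a static, linearized, radial feeder. We know of no earlier bound that compares a closed-loop guarantee for the NDAE both with \textit{(i)} all demands that the network can serve and with \textit{(ii)} all controllers that use generator measurements.

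This paper gives such bounds, for networks without shunts or actuator limits and for nonnegative reactive demand. They depend on the lower voltage limit $\nu$ and on a short-circuit ratio $\kappa$. There are three contributions.
\begin{itemize}
\item We give an explicit decentralized linear gain that uses no network data. On every lossless network without transient saliency, it follows all demand signals, including steps, that stay within a fraction $\nu^2/(3+\sqrt{2+\ln\kappa})$ of the servable set. For $\nu=0.9$ and $\kappa\le10^4$ the fraction exceeds $1/8$. Solvability, the index-one property, and the voltage limits are proved along the whole trajectory.
\item We show that no deterministic controller using generator measurements does substantially better in the worst case over these networks. The best worst-case ratio is asymptotically $\sqrt{\frac12\ln\kappa}$, up to a factor between $\nu^2$ and $\nu^{-2}$. Leaving the loads unmeasured therefore costs an unbounded factor. Requiring the controller to be also linear, static, decentralized, and ignorant of the network costs at most a further $\nu^{-4}+o(1)$.
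\item We extend the guarantee to salient machines and lines with $R/X\le\tau\le1/2$, at the cost of a constant and a factor $\kappa^{2\tau^2}$. We also show that losses force a power of $\kappa$ in the worst case.
\end{itemize}

The proofs borrow several ideas. The competitive viewpoint comes from oblivious electrical routing, where logarithms also arise from level sets of potentials \cite{KM,SRS}. Our Green's function norms are discrete relatives of those used for Riccati, Schr\"odinger, and Navier--Stokes equations \cite{HMV,MV,KT}. Concave functions of a Green's function are standard weights for Hardy inequalities \cite{KPP}. The lower bounds use undetectable inputs in the sense of \cite{PDB}.

Section \ref{sec:model} states the model and the benchmark. Section \ref{sec:design} presents the controller and its guarantees. Section \ref{sec:cases} studies the networks that limit every controller, and Section \ref{sec:summary} concludes. The main proofs are in the appendices.

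\noindent\textbf{Notation.} We write $j=\sqrt{-1}$, $\bar z$ for the conjugate of $z$, $\mathbf 1$ for the all-ones vector, and $\conv$ for the convex hull. Products, quotients, and inequalities of vectors are entrywise. For a set $\mc S$, we put $\mc S/\rho:=\{s/\rho:s\in\mc S\}$.

\section{Power Network Dynamics and Operating Limits}\label{sec:model}
The network is a connected graph with bus set $\mc N$ and a nonempty set $\mc G\subseteq\mc N$ of generator buses. Bus $k$ has voltage phasor $V_k$. As in \cite{NT,Sauer}, generator $i$ obeys
\begin{subequations}\label{eq:gen}
\begin{align}
\dot\delta_i&=\omega_i-\omega_0,\\
M_i\dot\omega_i&=T_{\mr Mi}-P_{\mr Gi}-D_i(\omega_i-\omega_0),\\
T'_{\mr{d0}i}\dot E'_i&=-\tfrac{x_{\mr di}}{x'_{\mr di}}E'_i+\tfrac{x_{\mr di}-x'_{\mr di}}{x'_{\mr di}}\re(V_ie^{-j\delta_i})+E_{\mr{fd}i},\\
T_{\mr{CH}i}\dot T_{\mr Mi}&=-T_{\mr Mi}-\tfrac1{R_{\mr Di}}(\omega_i-\omega_0)+T_{\mr ri}.
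\end{align}
\end{subequations}
The states are the rotor angle $\delta_i$, speed $\omega_i$, transient voltage $E'_i$, and mechanical torque $T_{\mr Mi}$. The inputs are the field voltage $E_{\mr{fd}i}$ and governor reference $T_{\mr ri}$, both unconstrained. We assume $D_i\ge0$, that the other parameters are positive, and that $x_{\mr di},x_{\mr qi}\ge x'_{\mr di}$. Put $b_i:=1/x_{\mr qi}$, $\varsigma_i:=x_{\mr qi}/x'_{\mr di}$, and $\varsigma:=\max_i\varsigma_i$. The case $\varsigma=1$ is that of no transient saliency.

Line $\{k,l\}$ is a series impedance $r_{kl}+jx_{kl}$ with $x_{kl}>0$ and $r_{kl}\ge0$. There are no shunts or off-nominal taps. Put $b_{kl}:=x_{kl}/(r_{kl}^2+x_{kl}^2)$ and $\tau_{kl}:=r_{kl}/x_{kl}$, and let $\tau$ be an upper bound on all $\tau_{kl}$. Let $P_k$ and $Q_k$ be the net active and reactive demand at bus $k$, that is, load minus renewable generation. It is convenient to combine them as $s_k:=Q_k+jP_k$. The algebraic equations are
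\begin{subequations}\label{eq:alg}
\begin{align}
J_i&=b_i\mathsf A_i(E'_ie^{j\delta_i}-V_i),\qquad Q_{\mr Gi}+jP_{\mr Gi}=\bar V_iJ_i,\\
s_k&=\bar V_k\Big(J_k-\sum_{l\in\mc N} b_{kl}(1+j\tau_{kl})(V_k-V_l)\Big),\label{eq:balance}
\end{align}
\end{subequations}
where $J_k=0$ for $k\notin\mc G$ and $\mathsf A_i(z):=\frac{\varsigma_i+1}2z+\frac{\varsigma_i-1}2e^{2j\delta_i}\bar z$. Here $J_i$ is $j$ times the stator current. The real and imaginary parts of \eqref{eq:alg} are the generator power and power flow equations of \cite{NT}. Note that $\re(\bar z\mathsf A_i(z))\ge|z|^2$ and $|\mathsf A_i(z)|\le\varsigma_i|z|$.

Voltages are normalized by a common upper limit. Throughout, $\nu\in[5/6,1)$ is fixed and the operating limits are
\begin{equation}\label{eq:limits}
\nu\le|V_k|\le1\quad(k\in\mc N),\qquad 0\le E'_i\le1\quad(i\in\mc G).
\end{equation}

\begin{definition}
The \emph{servable set} $\mc S$ consists of all $s$ with $Q\ge0$ for which \eqref{eq:alg} has a solution $(\delta,E',V)$ satisfying \eqref{eq:limits}.
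\end{definition}
Active demand may have either sign. No controller, whatever it knows, can meet \eqref{eq:limits} even for an instant at a demand with $Q\ge0$ outside $\mc S$.

\begin{definition}\label{def:comp}
A \emph{generator-side controller} may know the network and $s(0)$. It selects a consistent initial condition. It then computes all inputs by a deterministic causal rule from the histories of all generator states and all terminal phasors $V_i$, $i\in\mc G$. It is \emph{$\rho$-competitive}, $\rho\ge1$, if for every continuous $s:[0,\infty)\to\mc S/\rho$ the closed loop has a continuous solution on $[0,\infty)$, and no continuous solution on any interval $[0,t_1]$ violates \eqref{eq:limits}.
\end{definition}
Generator-side controllers may be centralized, nonlinear, and dynamic. Between two forecast updates, the controller of \cite{NT} and its AGC and LQR baselines are all of this kind.

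Finally, let $L$ be the Laplacian with weights $b_{kl}$, with $b_i$ added to the diagonal at each generator bus, and let $X:=L^{-1}$. By the maximum principle, $0<X_{ok}\le X_{oo}$. Since $XL\mathbf 1=\mathbf 1$, we also have $\sum_{i\in\mc G}b_iX_{oi}=1$ for each bus $o$. Define
\begin{equation}\label{eq:kappa}
\kappa:=\max_oX_{oo}\sum_{i\in\mc G}b_i,\qquad
\mc H:=\max_o\sum_{i\in\mc G}b_iX_{oi}\ln\frac{X_{oo}}{X_{oi}},\qquad
K_\beta:=\max_o\sum_{i\in\mc G}b_iX_{oi}\Big(\frac{X_{oo}}{X_{oi}}\Big)^{\beta}.
\end{equation}
Thus $\kappa\ge1$ compares the total short-circuit level of the machines with that of the weakest bus. It is at most $|\mc N|^2$ times the ratio of the largest to the smallest weight. Jensen's inequality gives $\mc H\le\ln\kappa$ and $1\le K_\beta\le\kappa^\beta$ for $\beta\in[0,1]$. The quantities $\mc H$ and $K_\beta$ are more local than $\kappa$, since they weight each machine by its share $b_iX_{oi}$ in supplying bus $o$.

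\section{State Feedback Control Design and Its Competitive Ratio}\label{sec:design}
\subsection{Decentralized Feedback Strategy for LRFC}
Choose a voltage set-point $E^\circ$, a number $\Gamma>0$, and a common bandwidth
\begin{equation}\label{eq:a}
a\ge\max_{i\in\mc G}\max\Big\{\frac{D_i}{2M_i},\ \sqrt{\frac{\Gamma}{M_ix'_{\mr di}}},\ \frac{\Gamma(x_{\mr di}-x'_{\mr di})}{x'_{\mr di}T'_{\mr{d0}i}}\Big\}.
\end{equation}
With $c_i:=3a-D_i/M_i$, the control law is
\begin{equation}\label{eq:law}
\boxed{\begin{aligned}
E_{\mr{fd}i}&=E^\circ-\big(aT'_{\mr{d0}i}-x_{\mr di}/x'_{\mr di}\big)(E'_i-E^\circ),\\
T_{\mr ri}&=T_{\mr Mi}+\tfrac{\omega_i-\omega_0}{R_{\mr Di}}-T_{\mr{CH}i}\big(M_ia^3\delta_i+(3M_ia^2-D_ic_i)(\omega_i-\omega_0)+c_iT_{\mr Mi}\big).
\end{aligned}}
\end{equation}
Each machine starts from $(\delta_i,\omega_i,E'_i,T_{\mr Mi})=(0,\omega_0,E^\circ,0)$. The gain has the sparsity pattern observed numerically in \cite{NT}.

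We say that \eqref{eq:law} \emph{follows} a set $\mc D$ if the following hold for every piecewise continuous $s:[0,\infty)\to\mc D$.
\begin{enumerate}
\item The closed loop has a solution on $[0,\infty)$ that satisfies \eqref{eq:limits}. Along it, the Jacobian of \eqref{eq:balance} with respect to $(\re V,\im V)$ is nonsingular, so the NDAE has index one.
\item If $s$ is continuous, this solution is continuous and is the only continuous solution with its initial condition.
\item If $s$ is eventually constant, the solution converges exponentially to an equilibrium, at which $\omega_i=\omega_0$ for all $i$.
\end{enumerate}
A law that follows $\conv(\mc S)/\rho$ is in particular $\rho$-competitive.

\subsection{Guarantees for the Power Network's NDAEs}
\begin{theorem}\label{thm:lossless}
Let $\tau=0$ and $\varsigma=1$. Take $E^\circ=1-(1-\nu^2)^2/10$ and $\Gamma\ge440/(1-\nu^2)^2$. Then \eqref{eq:law} follows $\conv(\mc S)/\rho$ for
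\begin{equation}\label{eq:rho1}
\rho=\nu^{-2}\big(3+\sqrt{2+\mc H}\big)\le\nu^{-2}\big(3+\sqrt{2+\ln\kappa}\big).
\end{equation}
For every $\eta\in(0,\frac12]$, it also does so for
\begin{equation}\label{eq:rho2}
\rho=\nu^{-2}\Big(2+\tfrac4{\sqrt\eta}+(1+2\eta)\sqrt{\tfrac12\ln(1+\kappa/\eta)}\Big).
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:lossless}. Its idea is as follows. The voltage limits force the active power flow of any dispatch to be small in a norm weighted by $X$. The feedback holds the internal phasors nearly fixed, so the network carries the demand approximately by the electrical flow instead. Passing to the electrical flow enlarges that norm by a factor of order at most $\sqrt{\ln\kappa}$.

The next result, proved in Appendix \ref{app:lossy}, allows losses and saliency.
\begin{theorem}\label{thm:lossy}
There are constants $\Gamma_0$ and $C$, depending only on $\nu$ and $\varsigma$, with the following property. Let $\tau\le1/2$, $E^\circ=(1+\nu)/2$, and $\Gamma\ge\Gamma_0$. For every $\beta\in(0,\frac12]$ with $\beta\ge2\tau^2$, the law \eqref{eq:law} follows $\conv(\mc S)/\rho$ with $\rho=CK_\beta/\sqrt\beta$. In particular, $\beta=\max\{2\tau^2,(2+\ln\kappa)^{-1}\}$ gives
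\[
\rho\le eC\,\kappa^{2\tau^2}\sqrt{2+\ln\kappa}.
\]
\end{theorem}

\subsection{Implementation of the Feedback Strategy}
The gain is computed once, from $\nu$ and the machine parameters. It needs no topology, line data, forecast, or power flow solution. As in \cite{NT}, measuring $\delta_i$ requires a common time reference. The gain is high: Theorem \ref{thm:lossless} asks for $\Gamma\approx1.2\times10^4$ when $\nu=0.9$. We have not optimized this constant and do not propose it as a field tuning.

\begin{remark}
The guarantees above cannot be obtained from the linear matrix inequality in \cite[Proposition 1]{NT}. In the notation of that paper, the inequality requires $R^\top A_a^\top+A_aR+\bar\epsilon G_aG_a^\top\prec0$. The square matrix $A_a$ printed in \cite[Appendix A]{NT} has zero columns, so $y^\top A_a=0$ for some $y\neq0$. At this $y$ the quadratic form equals $\bar\epsilon\|G_a^\top y\|_2^2\ge0$. The strict inequality is thus infeasible for those matrices.
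\end{remark}

\section{Analytical Case Studies}\label{sec:cases}
\subsection{Disturbances That Generators Cannot See}
Both lower bounds move demand between buses without changing any generator measurement.
\begin{lemma}\label{lem:mask}
Let a generator-side controller be $\rho$-competitive. Let $V^0(t)$ and $J^0(t)$ belong to a continuous closed-loop solution on $[0,\infty)$ for a constant demand $s^0\in\mc S/\rho$. Let $V(t)$, $0\le t\le t_1$, be continuous, with $V(0)=V^0(0)$ and $V_i(t)=V_i^0(t)$ for $i\in\mc G$. Define $s(t)$ by \eqref{eq:balance} with $J=J^0$. If $s(t)\in\mc S/\rho$ on $[0,t_1]$, then $V(t)$ satisfies \eqref{eq:limits} there.
\end{lemma}
\begin{proof}
We have $s(0)=s^0$. Extend $s$ by a constant after $t_1$. The generator states and inputs of the reference solution, together with $V$, solve \eqref{eq:gen}--\eqref{eq:alg} on $[0,t_1]$ for the demand $s$. The measured histories are unchanged, so these are the inputs that the controller produces. Definition \ref{def:comp} now applies.
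\end{proof}

\subsection{A Lossless Two-Generator Corridor}
The first network is a path between two strong generators, with lines that weaken geometrically toward the middle. Loads grow on one side and renewables on the other. A dispatcher would rotate the two generator angles apart. If the changes are offset at the terminal buses, the generators receive no signal to do so, and the voltage in the middle falls. Appendix \ref{app:path} gives the calculation.

\begin{theorem}\label{thm:path}
Fix $\eta>0$. For every sufficiently large $\bar\kappa$, there is a path network with two generators, $\tau=0$, $\varsigma=1$, and $\kappa\le\bar\kappa$, on which no generator-side controller is $\rho$-competitive for any $\rho\le(\nu^2-\eta)\sqrt{\frac12\ln\bar\kappa}$.
\end{theorem}

For each network, take the infimum of the ratios attained by generator-side controllers. Let $\rho^\star(\bar\kappa)$ be the supremum of this number over networks with $\tau=0$, $\varsigma=1$, and $\kappa\le\bar\kappa$. Combining Theorem \ref{thm:path} with \eqref{eq:rho2} gives the main conclusion.
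\begin{corollary}
As $\bar\kappa\to\infty$,
\[
\boxed{(\nu^2-o(1))\sqrt{\tfrac12\ln\bar\kappa}\ \le\ \rho^\star(\bar\kappa)\ \le\ (\nu^{-2}+o(1))\sqrt{\tfrac12\ln\bar\kappa},}
\]
and the decentralized linear law \eqref{eq:law} satisfies the upper bound.
\end{corollary}
The two leading constants differ by the factor $\nu^{-4}$. It is about $1.23$ for $\nu=0.95$ and tends to one as the voltage band narrows.

\subsection{A Lossy Tree}
The second network is a binary tree with unequal $R/X$ ratios. Each level amplifies a suitably phased voltage perturbation, as shown in Appendix \ref{app:tree}.
\begin{theorem}\label{thm:tree}
There is an absolute constant $c>0$ with the following property. For all $\tau\in(0,\frac12]$ and $\bar\kappa\ge8$, there is a tree network with $R/X$ ratios at most $\tau$, $\varsigma=1$, and $\kappa\le\bar\kappa$, on which every $\rho$-competitive generator-side controller has $\rho\ge\frac{1-\nu}{120}\bar\kappa^{\,c\tau^2}$.
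\end{theorem}
Hence the exponent in Theorem \ref{thm:lossy} has the correct order in $\tau$.

\begin{remark}
The time $t_1$ is arbitrary in both constructions. If the controller keeps the system at rest under a constant initial demand, the disturbance that defeats it can therefore be arbitrarily slow. Faster actuators do not remove the obstruction.
\end{remark}

\section{Summary and Future Directions}\label{sec:summary}
For lossless networks without transient saliency, and under the assumptions of Section \ref{sec:model}, LRFC from generator measurements has a worst-case competitive ratio of order $\sqrt{\ln\kappa}$. A decentralized linear gain attains the best leading constant within a factor $\nu^{-4}$. With $R/X\le\tau\le1/2$, the worst-case ratio grows as a power of $\kappa$ whose exponent is of order $\tau^2$.

The optimality statements concern the worst network with a given $\kappa$; on a particular network another controller may do better. It remains open to \textit{(i)} include actuator limits, line limits, and shunts, \textit{(ii)} obtain similar bounds for deviations from a heavily loaded forecast, \textit{(iii)} find the exact exponent for lossy networks, and \textit{(iv)} decide whether randomized probing reduces the ratio.

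\appendices
\section{Weighted Estimates on the Network}\label{app:est}
For each generator, add an \emph{internal node} $i^*$, joined to bus $i$ by a \emph{tie} of weight $b_i$. Lines and ties are called branches, and $\sum_e$ runs over all branches. For a function $f$ on the nodes and a branch $e=(k,l)$, put $\nabla f:=f_k-f_l$ and $\av f:=(f_k+f_l)/2$. Then $\nabla(fg)=\av f\nabla g+\av g\nabla f$.

A \emph{flow} is a complex function $h_{kl}=-h_{lk}$ on the branches. Its divergence at bus $k$ is $(\dv h)_k:=\sum_lb_{kl}h_{kl}$. Bus vectors are extended by zero to the internal nodes unless stated otherwise. For such vectors, $\sum_kf_k(\dv h)_k=\sum_eb_eh_e\nabla f$ and $Lf=\dv\nabla f$. The last formula defines $Lf$ for all functions on the nodes.

Given a bus $o$, write $G_k:=X_{ok}$, so that $LG$ is the indicator of $o$. Summation by parts gives, for every complex $f$ on the nodes,
\begin{equation}\label{eq:green}
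\re\sum_{k\in\mc N}G_k\bar f_k(Lf)_k=\sum_eb_e\av G|\nabla f|^2+\tfrac12|f_o|^2-\tfrac12\sum_{i\in\mc G}b_iG_i|f_{i^*}|^2.
\end{equation}
For $\beta\in[0,\frac12]$, let $p^o_k:=X_{oo}^\beta X_{ok}^{1-\beta}$. Define norms of flows and of bus vectors by
\[
\|h\|_\beta^2:=\max_o\sum_eb_e\av{p^o}|h_e|^2,\qquad [m]_\beta:=\max_o\sum_kp^o_k|m_k|.
\]
Both are nondecreasing in $\beta$. We omit the subscript when $\beta=0$.

\begin{lemma}\label{lem:basic}
(a) For any function $\psi$ on the nodes, $\psi\dv h=\dv(\av\psi h)+m$ with $[m]_\beta\le\|\nabla\psi\|_\beta\|h\|_\beta$.

(b) For any bus vectors $m,\xi$ and flow $h$, we have $\big|\sum_k(\dv h+m)_k\bar\xi_k^2\big|\le(2\|h\|+[m])\sum_eb_e|\nabla\xi|^2$.
\end{lemma}
\begin{proof}
In (a), $m_k=\frac12\sum_lb_{kl}h_{kl}(\psi_k-\psi_l)$. Hence $\sum_kp^o_k|m_k|\le\sum_eb_e\av{p^o}|h_e||\nabla\psi|$, and Cauchy--Schwarz applies.

For (b), the spectral radius of $X\operatorname{diag}(|m|)$ is at most its largest row sum $[m]$. Therefore $\sum_k|m_k||\xi_k|^2\le[m]\sum_eb_e|\nabla\xi|^2$. Apply this also to $m'_k:=\frac12\sum_lb_{kl}|h_{kl}|^2$, for which $[m']=\|h\|^2$, and use
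\[
\Big|\sum_k(\dv h)_k\bar\xi_k^2\Big|\le2\sum_eb_e|h_e||\av\xi||\nabla\xi|\le2\Big(\sum_km'_k|\xi_k|^2\Big)^{1/2}\Big(\sum_eb_e|\nabla\xi|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weight}
Fix $o$. Let $F:[0,X_{oo}]\to[0,\infty)$ be continuous, and $C^2$ with $F'>0>F''$ on $(0,X_{oo}]$. Put $p:=F(G)$ on all nodes. On a line $e$, let $w_e$ be the mean of $F'^2/|F''|$ over the interval between the two end values of $G$. On a tie, let $w_e:=0$. For every bus vector $\varphi$ there are numbers $u_e\ge0$ such that
\begin{gather}
\re\sum_kp_k\bar\varphi_k(L\varphi)_k\ge\sum_eb_e\av p|\nabla\varphi|^2+\tfrac12F'(X_{oo})|\varphi_o|^2+\tfrac12\sum_eb_eu_e^2,\label{eq:w1}\\
|\nabla(p\varphi)|\le2\av p|\nabla\varphi|+\sqrt{w_e}\,u_e,\qquad
|\im(\nabla\varphi\,\nabla(p\bar\varphi))|\le\sqrt{w_e}\,u_e|\nabla\varphi|.\label{eq:w2}
\end{gather}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:w1} equals $\sum_eb_e\av p|\nabla\varphi|^2+\frac12\sum_k|\varphi_k|^2(Lp)_k$. At a bus $k$,
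\[
(Lp)_k=F'(G_k)(LG)_k+\sum_lb_{kl}R_{kl},\qquad R_{kl}:=F(G_k)+F'(G_k)(G_l-G_k)-F(G_l)\ge0.
\]
On a line with $G_k\ne G_l$, put $R_e:=R_{kl}+R_{lk}=|\nabla F'(G)||\nabla G|$ and
\[
\theta:=R_{kl}/R_e,\qquad\varphi^*:=\theta\varphi_k+(1-\theta)\varphi_l,\qquad u_e:=\sqrt{R_e}\,|\varphi^*|.
\]
Put $u_e:=0$ on all other branches. Convexity gives $R_{kl}|\varphi_k|^2+R_{lk}|\varphi_l|^2\ge u_e^2$ on lines, which proves \eqref{eq:w1}.

On a line with $G_k\neq G_l$, we have $\nabla(p\varphi)=p^*\nabla\varphi+\varphi^*\nabla p$, where $p^*:=(1-\theta)p_k+\theta p_l\le2\av p$. By Cauchy--Schwarz, $(\nabla p)^2=(\int F')^2\le\int|F''|\int F'^2/|F''|=R_ew_e$. This gives \eqref{eq:w2}. On the other branches, $\nabla(p\varphi)=p_k\nabla\varphi$ with $k$ a bus at one end, and \eqref{eq:w2} is immediate.
\end{proof}

\begin{lemma}\label{lem:proj}
We have $\|\nabla Xm\|\le[m]$. The number $\zeta:=\max\{\|\nabla X\dv h\|:\|h\|\le1\}$ satisfies, for all $\eta\in(0,\frac12]$,
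\[
1\le\zeta\le1+\sqrt{2+\mc H},\qquad\zeta\le\tfrac4{\sqrt\eta}+(1+2\eta)\sqrt{\tfrac12\ln(1+\kappa/\eta)}.
\]
\end{lemma}
\begin{proof}
The entries of $Xm$ have modulus at most $[m]$, so \eqref{eq:green} gives the first claim. The map $h\mapsto\nabla X\dv h$ fixes gradients of bus vectors, so $\zeta\ge1$. Now let $\|h\|\le1$ and $\varphi:=X\dv h$, and fix $o$.

The logarithmic mean is at most the arithmetic mean. Treating ties and lines separately, we get
\[
\sum_eb_e\frac{(\nabla G)^2}{\av G}\le2\sum_ib_iG_i+\sum_{\text{lines}}b_e\nabla G\,\nabla\ln G=2+\ln G_o-\sum_ib_iG_i\ln G_i\le2+\mc H.
\]
Hence $|\varphi_o|\le\sum_eb_e|h_e||\nabla G|\le\sqrt{2+\mc H}$, and this holds for every $o$. Put $A^2:=\sum_eb_e\av G|\nabla\varphi|^2$. By \eqref{eq:green},
\[
A^2\le\sum_eb_e|h_e|\big(\av G|\nabla\varphi|+|\av\varphi||\nabla G|\big)\le A+2+\mc H.
\]
Thus $A\le1+\sqrt{2+\mc H}$.

For the last bound, put $y_0:=\eta/\sum_ib_i$ and $\Lambda:=(1+\eta)\ln(1+\kappa/\eta)$. Define $F$ by
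\[
F(0)=y_0,\qquad F'(y)=\Big(1-\frac1\Lambda\ln\frac{X_{oo}+y_0}{y+y_0}\Big)^{-1}.
\]
Then $1\le F'\le2/\eta$ and $F''=-F'^2/(\Lambda(y+y_0))$. So in Lemma \ref{lem:weight} we have $G\le p\le2(G+y_0)/\eta$ and $w_e\le\Lambda(\av G+y_0)$.

Since $\sum_ib_i\av{X_{i\cdot}}\ge\frac12$ on every branch, $\sum_eb_e|h_e|^2\le2\sum_ib_i$. Consequently
\[
\sum_eb_e(\av G+y_0)|h_e|^2\le1+2\eta,\qquad\sum_eb_e\av p|h_e|^2\le4/\eta.
\]
Put $A_p^2:=\sum_eb_e\av p|\nabla\varphi|^2\ge A^2$. By \eqref{eq:w1} and \eqref{eq:w2},
\[
A_p^2\le\sum_eb_e\big(2\av p|h_e||\nabla\varphi|+\sqrt{w_e}|h_e|u_e-\tfrac12u_e^2\big)\le\tfrac4{\sqrt\eta}A_p+\tfrac12\Lambda(1+2\eta).
\]
Therefore $A\le4/\sqrt\eta+\sqrt{\Lambda(1+2\eta)/2}$, which gives the claim.
\end{proof}

\section{From the Algebraic Equations to the Closed Loop}\label{app:dyn}
Put $d_i:=(\delta_i,E'_i-E^\circ)$ and $|d_i|:=|\delta_i|+|E'_i-E^\circ|$. Let $\|\cdot\|_\diamond$ be a norm on $\mathbb R^{\mc G}$ that dominates the maximum norm and is nondecreasing in the modulus of each entry. We apply it to $d$ and to complex vectors through the moduli of their entries.

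\begin{proposition}\label{prop:dyn}
Let $0<\varepsilon\le\min\{E^\circ,1-E^\circ\}$ and $\Omega:=\{d:\|d\|_\diamond\le\varepsilon\}$. Let $\mc D\ni0$ be compact and convex. Let $\mc O\ni E^\circ\mathbf 1$ be a bounded open set of bus voltage vectors, with no zero entries on its closure. Suppose that, for $(d,s)\in\Omega\times\mc D$, every solution $V$ of \eqref{eq:alg} in the closure of $\mc O$ has these properties:
\begin{enumerate}
\item[(P1)] $V\in\mc O$, $\nu\le|V_k|\le1$ for all $k$, and $\|(V_i-E^\circ)_{i\in\mc G}\|_\diamond\le2$;
\item[(P2)] $s/\bar V^2=\dv h+m$ for some $h,m$ with $2\|h\|+[m]\le\frac12$.
\end{enumerate}
If $\Gamma\ge22/\varepsilon+220\varsigma$, then \eqref{eq:law} follows $\mc D$.
\end{proposition}
\begin{proof}
\textit{\textbf{(a)} A regular branch.} Divide \eqref{eq:balance} by $\bar V_k$ and move all terms to the left. The derivative with respect to $V$ in the direction $\xi$ is
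\[
(\mc J\xi)_k=\sum_{l\in\mc N}b_{kl}(1+j\tau_{kl})(\xi_k-\xi_l)+b_k\mathsf A_k(\xi_k)-s_k\bar\xi_k/\bar V_k^2.
\]
Here and below, terms with $b_k$ are present only for $k\in\mc G$. By (P2) and Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:jac}
\re\sum_k\bar\xi_k(\mc J\xi)_k\ge\tfrac12\sum_eb_e|\nabla\xi|^2.
\end{equation}
So $\mc J$ is nonsingular.

The solutions $(d,s,V)$ under consideration form a compact set. By (P1) and the implicit function theorem, its projection to $\Omega\times\mc D$ is a local homeomorphism, hence a covering. The base is convex. The sheet through $(0,0,E^\circ\mathbf 1)$ is therefore the graph of a smooth map $V=\mc V(d,s)$.

Let $\|\xi\|_b^2:=\sum_{i\in\mc G}b_i|\xi_i|^2$. The partial derivatives of $J_i$ in $\delta_i$ and $E_i'$ have modulus at most $2\varsigma b_i$. Differentiating along a segment in $\Omega$ and using \eqref{eq:jac} gives
\begin{equation}\label{eq:lip}
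\|\mc V(d,s)-\mc V(d',s)\|_b\le4\varsigma\|d-d'\|_b.
\end{equation}

\textit{\textbf{(b)} Invariance.} Under \eqref{eq:law}, machine $i$ is a linear system with all eigenvalues at $-a$. It starts at rest and is driven by $P_{\mr Gi}$ and $y_i:=\re(V_ie^{-j\delta_i})-E^\circ$. With Laplace variable $z$,
\[
\delta_i=-\frac{z+c_i}{M_i(z+a)^3}P_{\mr Gi},\qquad E'_i-E^\circ=\frac{x_{\mr di}-x'_{\mr di}}{x'_{\mr di}T'_{\mr{d0}i}(z+a)}y_i.
\]
Since $a\le c_i\le3a$, the first impulse response has modulus at most $(t+at^2)e^{-at}/M_i$. Moreover,
\[
P_{\mr Gi}=b_i\im\big(\varsigma_iE'_ie^{j\delta_i}\bar V_i-\tfrac{\varsigma_i-1}2e^{2j\delta_i}\bar V_i^2\big).
\]
On the convex set $|V_i|\le1$, $0\le E'_i\le1$, the functions $P_{\mr Gi}$ and $y_i$ have Lipschitz constants $2/x'_{\mr di}$ and $1$ for the norm $|d_i|+|V_i|$. Both vanish at $d_i=0$, $V_i=E^\circ$.

As long as $d\in\Omega$, put $V=\mc V(d,s)$. The closed loop is then an ordinary differential equation, Lipschitz in the state. By \eqref{eq:a},
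\begin{equation}\label{eq:conv}
|d_i|\le\chi*(|d_i|+|V_i-E^\circ|),\qquad\chi(t):=\tfrac a\Gamma(1+2at+2a^2t^2)e^{-at},
\end{equation}
where $*$ is convolution in time. Since $\int_0^\infty\chi=7/\Gamma$, property (P1) gives $\|d\|_\diamond\le7(\varepsilon+2)/\Gamma<\varepsilon$. So $d$ never reaches the boundary of $\Omega$. All states are bounded, the solution is global, and \eqref{eq:limits} holds. For continuous $s$, uniqueness follows from the nonsingularity of $\mc J$.

\textit{\textbf{(c)} Convergence.} Let $s$ be constant for $t\ge t_1$. Let $\tilde d$ be the difference between $d$ and any forward time shift of $d$. The argument for \eqref{eq:conv}, applied to differences and combined with \eqref{eq:lip}, gives
\[
\|\tilde d(t)\|_b\le C_1e^{-a(t-t_1)/2}+(1+4\varsigma)\int_{t_1}^t\chi(t-t')\|\tilde d(t')\|_b\,dt'.
\]
The constant $C_1$ is independent of the shift, because the states are bounded. We have $(1+4\varsigma)\int_0^\infty\chi(t)e^{at/2}dt=42(1+4\varsigma)/\Gamma<1$. Hence $\tilde d=O(e^{-at/2})$ uniformly in the shift. The same bound follows for the differences of $P_{\mr Gi}$ and $y_i$, and then for those of all states. The solution thus converges exponentially. Its limit is an equilibrium, where $\omega_i=\omega_0$.
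\end{proof}

\section{Proof of Theorem \ref{thm:lossless}}\label{app:lossless}
Put $\rho:=(\zeta+2)/\nu^2$. By Lemma \ref{lem:proj}, and since $0\in\mc S$, it suffices to treat this value. Let $\varepsilon:=(1-\nu^2)^2/10$ and $\Delta:=(1-\nu^2)/2$. Then $\Delta\le11/72$, $2\sqrt\Delta\le\nu$, and $1-2\varepsilon>\nu$.

In this appendix, extend $V$ by $V_{i^*}:=E'_ie^{j\delta_i}$. Equation \eqref{eq:balance} becomes $s=-\bar V\,LV$, and \eqref{eq:green} gives
\begin{equation}\label{eq:drop}
|V_o|^2=\sum_ib_iG_iE_i'^2-2(XQ)_o-2\sum_eb_e\av G|\nabla V|^2.
\end{equation}

\textit{\textbf{(a)} The servable set.} If $V$ serves $s\in\mc S$, then \eqref{eq:drop} gives $[Q]\le\Delta$ and $\|\nabla V\|\le\sqrt\Delta$. Also $P=\dv h$ for $h_{kl}:=\im(\bar V_kV_l)$, and $|h_e|\le|\nabla V|$. Hence $\conv(\mc S)/\rho$ lies in the compact convex set
\[
\mc D:=\big\{Q+j\dv h:\ Q\ge0,\ [Q]\le\Delta/\rho,\ h\text{ real},\ \|h\|\le\sqrt\Delta/\rho\big\}.
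\]
We apply Proposition \ref{prop:dyn} with the maximum norm and $\mc O:=\{V:\nu<|V_k|<2\text{ for all }k\}$.

\textit{\textbf{(b)} Property (P1).} Let $(d,s)\in\Omega\times\mc D$, and let $V$ be a solution in the closure of $\mc O$. Then $1-2\varepsilon\le E'_i\le1$. By \eqref{eq:drop}, $|V_k|\le1$ and $\|\nabla V\|\le\sqrt\Delta$. It remains to show that $|V_o|>\nu$.

Lemma \ref{lem:basic}(a) with $\psi=1/\bar V$ gives $s/\bar V=\dv h'+m'$, where
\[
\|h'\|\le\frac{\sqrt\Delta}{\rho\nu},\qquad[m']\le\frac\Delta{\rho\nu}+\frac\Delta{\rho\nu^2}\le\frac{\sqrt\Delta}{\rho\nu}.
\]
Write $V=U-X(s/\bar V)$, where $LU=0$ and $U_{i^*}=V_{i^*}$. Since $|V_{i^*}-E^\circ|\le\varepsilon$, identity \eqref{eq:green} applied to $U-E^\circ$ gives $\|\nabla U\|\le\varepsilon$. With $y:=(\zeta+1)/(\zeta+2)$, Lemma \ref{lem:proj} yields
\[
\|\nabla V\|\le\varepsilon+\nu y\sqrt\Delta,\qquad[Q]\le\nu^2(1-y)\Delta.
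\]
Because $1-y+y^2\le1$, we get $[Q]+\|\nabla V\|^2\le\nu^2\Delta+2\varepsilon$. Substituting into \eqref{eq:drop},
\[
|V_o|^2\ge(1-2\varepsilon)^2-2\nu^2\Delta-4\varepsilon\ge\nu^2+(1-\nu^2)^2-8\varepsilon>\nu^2.
\]

\textit{\textbf{(c)} Property (P2).} The function $\psi=\bar V^{-2}$ satisfies $|\psi|\le\nu^{-2}$ and $\|\nabla\psi\|\le2\sqrt\Delta/\nu^3$. Lemma \ref{lem:basic}(a) gives $s/\bar V^2=\dv h''+m''$ with
\[
2\|h''\|+[m'']\le\frac{2\sqrt\Delta+\Delta+2\Delta/\nu}{\rho\nu^2}\le\frac{1.31}3<\frac12.
\]
Finally, $\Gamma\ge44/\varepsilon\ge22/\varepsilon+220$, so Proposition \ref{prop:dyn} applies.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lossy}}\label{app:lossy}
Here $C$ denotes constants that depend only on $\nu$ and $\varsigma$. Let $L_\tau$ be $L$ with the line weights replaced by $b_{kl}(1+j\tau_{kl})$. Define the norm
\[
N(s):=\min\big\{\beta^{-1/2}\|h\|_\beta+[m]_\beta:\ s=\dv h+m\big\}.
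\]

\textit{\textbf{(a)} Coercivity.} Use Lemma \ref{lem:weight} with $F(y)=X_{oo}^\beta y^{1-\beta}$. Then $p=p^o$, $F'(X_{oo})\ge\frac12$, and $F'^2/|F''|=(1-\beta)F/\beta$. For $0\le y_1\le y_2$,
\[
y_2^{2-\beta}-y_1^{2-\beta}\le(y_2-y_1)(y_1^{1-\beta}+y_2^{1-\beta}).
\]
So the mean of $F$ on a line is at most $2\av p/(2-\beta)$, and $w_e\le\av p/\beta$. Since $\beta\ge2\tau^2$, we have $\tau\sqrt{w_e}u_e|\nabla\varphi|\le\frac12\av p|\nabla\varphi|^2+\frac14u_e^2$. Thus \eqref{eq:w1} and \eqref{eq:w2} give
\begin{equation}\label{eq:coer}
\re\sum_kp_k\bar\varphi_k(L_\tau\varphi)_k\ge\tfrac12\sum_eb_e\av p|\nabla\varphi|^2+\tfrac14|\varphi_o|^2+\tfrac14\sum_eb_eu_e^2.
\end{equation}

\textit{\textbf{(b)} The servable set.} Let the bus vector $V$ serve $s\in\mc S$. Then $|\bar V_iJ_i|\le2\varsigma b_i$ and
\[
\bar V_k(L_\tau V)_k=\bar V_kJ_k+b_k|V_k|^2-s_k.
\]
Since $Q\ge0$ and $\sum_ib_ip_i^o\le K_\beta$, inequality \eqref{eq:coer} gives $\|\nabla V\|_\beta^2\le6\varsigma K_\beta$.

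Insert $\bar V_k(V_k-V_l)=\av{\bar V}\nabla V+\frac12|\nabla V|^2$ into \eqref{eq:balance}. This writes $s=\dv h+m$, with $h=-(1+j\tau_e)\av{\bar V}\nabla V$ on lines and $h=0$ on ties. We obtain $\|h\|_\beta\le C\sqrt{K_\beta}$ and $[m]_\beta\le CK_\beta$. Hence $N\le CK_\beta/\sqrt\beta$ on $\conv(\mc S)$.

\textit{\textbf{(c)} Properties (P1) and (P2).} Let $\varphi:=V-E^\circ\mathbf 1$, a bus vector, and put
\[
z:=\max_k|\varphi_k|+\|\nabla\varphi\|_\beta,\qquad
\|d\|_\diamond:=\max\Big\{\max_i|d_i|,\ \max_o\Big(\sum_ib_ip_i^o|d_i|^2\Big)^{1/2}\Big\}.
\]
Take $\mc O:=\{V:z<(1-\nu)/4\}$ and $\mc D:=\{s:N(s)\le\varepsilon\}$. On the closure of $\mc O$, we have $\nu\le|V_k|\le1$ and $\|(\varphi_i)_{i\in\mc G}\|_\diamond\le\sqrt2z\le2$. Lemma \ref{lem:basic}(a), with $\psi=(E^\circ+\bar\varphi)^{-1}$ and with its square, gives there
\begin{equation}\label{eq:module}
N(s/\bar V)+N(s/\bar V^2)\le CN(s).
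\end{equation}
The algebraic equations read
\[
\sum_{l\in\mc N}b_{kl}(1+j\tau_{kl})(\varphi_k-\varphi_l)+b_k\mathsf A_k(\varphi_k)=b_k\mathsf A_k(E'_ke^{j\delta_k}-E^\circ)-s_k/\bar V_k.
\]
Multiply by $p^o_k\bar\varphi_k$, sum over $k$, and take real parts. The left side is at least the left side of \eqref{eq:coer}. Choose a decomposition $s/\bar V=\dv h+m$ that attains $N(s/\bar V)$. By \eqref{eq:w2}, the right side is at most
\[
\big(2\varsigma\|d\|_\diamond+2\|h\|_\beta+[m]_\beta\big)z+\|h\|_\beta^2/\beta+\tfrac14\sum_eb_eu_e^2.
\]
The terms in $u_e$ cancel. Maximizing over $o$ and using \eqref{eq:module} gives $z^2\le C(\varepsilon z+\varepsilon^2)$, so $z\le C\varepsilon$.

Choose $\varepsilon\le(1-\nu)/2$ small, depending only on $\nu$ and $\varsigma$. Then (P1) holds, and (P2) follows from \eqref{eq:module}. Proposition \ref{prop:dyn} applies with $\Gamma_0=22/\varepsilon+220\varsigma$. By (b), $\conv(\mc S)/\rho\subseteq\mc D$ for $\rho=CK_\beta/\sqrt\beta$.\hfill$\blacksquare$

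\section{Proof of Theorem \ref{thm:path}}\label{app:path}
Fix $\lambda\in(1,2]$ and $\alpha_0\in(\arccos\nu,\pi/4)$. The buses are $-n,\dots,n$. For $1\le\ell\le n$, the lossless line between $\pm(\ell-1)$ and $\pm\ell$ has weight $\lambda^\ell$. The generators are at $\pm n$, with $x_{\mr q}=x'_{\mr d}=\lambda^{-n}$. Bounding $X_{oo}$ by the reactance of a path to an internal node gives $\kappa\le2\lambda^{n+1}/(\lambda-1)$. Below, $n$ is large and the implied constants depend only on $\lambda$, $\alpha_0$, and $\nu$.

\textit{\textbf{(a)} A family of voltage profiles.} Let $|V_{\pm n}|\le1$ and $|\alpha|\le\alpha_0$, and put $\sigma:=(\lambda-1)\alpha/n$. Determine the interior voltages from
\begin{equation}\label{eq:chain}
(LV)_0=0,\qquad(LV)_{\pm\ell}=\mp j\sigma\lambda^\ell V_{\pm\ell}\quad(1\le\ell<n).
\end{equation}
The matrix of this linear system has positive definite Hermitian part, so the solution is unique and continuous in the data. By \eqref{eq:chain}, each interior $|V_k|$ is at most a weighted average of the neighboring moduli. Hence $|V_k|\le1$. The corresponding interior demands are
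\[
s_0=0,\qquad s_{\pm\ell}=\pm j\sigma\lambda^\ell|V_{\pm\ell}|^2.
\]

On the right half, \eqref{eq:chain} has characteristic equation $\lambda\mu^2-(1+\lambda+j\sigma)\mu+1=0$. Its roots are
\[
\mu_1=1+j\alpha/n+O(n^{-2}),\qquad\mu_2=1/\lambda+O(1/n).
\]
So $V_\ell=A\mu_1^\ell+B\mu_2^\ell$ for $0\le\ell\le n$. The left half has the same form, with $-\alpha$ and coefficients $A',B'$. Up to $O(1/n)$ changes in their coefficients, the conditions at buses $\pm n$ and $0$ are
\[
Ae^{j\alpha}=V_n,\qquad A'e^{-j\alpha}=V_{-n},\qquad A+B=A'+B',\qquad B+B'=0.
\]
This system is nonsingular uniformly in $\alpha$. Therefore, for some constant $c_0>0$,
\begin{equation}\label{eq:center}
V_0=\tfrac12(e^{-j\alpha}V_n+e^{j\alpha}V_{-n})+O(1/n),\qquad|V_{\pm n}-V_{\pm(n-1)}|\le\frac{c_0}{2n}.
\end{equation}

\textit{\textbf{(b)} Servable demands.} Let $\mc B(\vartheta)$ be the set of demands with $s_0=0$ and
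\[
Q_{\pm\ell}=0,\quad|P_{\pm\ell}|\le\vartheta(\lambda-1)\lambda^\ell\quad(1\le\ell<n),\qquad Q_{\pm n}\ge0,\quad|s_{\pm n}|\le2c_0\vartheta\lambda^n/\alpha_0.
\]
Fix $\vartheta_0>0$ with $\vartheta_0^2<\nu^2(1-\nu^2)\frac{\lambda-1}{\lambda+1}$. We claim that $\mc B(\vartheta)\subseteq\mc S$ for $\vartheta=\vartheta_0/\sqrt n$ and large $n$.

We build a voltage profile $W$ outward from $W_0=W_{\pm1}=\nu$ by the branch flow recursion \cite{BW}. On the right half, set $I_1:=0$ and
\[
I_{\ell+1}:=I_\ell+jP_\ell/\bar W_\ell,\qquad W_{\ell+1}:=W_\ell+\lambda^{-\ell-1}I_{\ell+1}\qquad(1\le\ell<n).
\]
Treat the left half in the same way. This satisfies \eqref{eq:balance} at the interior buses. The quantity $q_\ell:=\re(\bar W_\ell I_\ell)=\re(\bar W_\ell I_{\ell+1})$ obeys
\[
q_{\ell+1}=q_\ell+\lambda^{-\ell-1}|I_{\ell+1}|^2,\qquad
|W_{\ell+1}|^2=|W_\ell|^2+2\lambda^{-\ell-1}q_\ell+\lambda^{-2\ell-2}|I_{\ell+1}|^2.
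\]
By induction, $|W_\ell|\ge\nu$, $|I_\ell|\le\vartheta\lambda^\ell/\nu$, and $0\le q_\ell\le(\vartheta/\nu)^2\lambda^{\ell+1}/(\lambda-1)$. Summing the increments gives
\[
|W_\ell|^2\le\nu^2+\frac{\vartheta_0^2}{\nu^2}\,\frac{\lambda+1}{\lambda-1}<1.
\]
The required internal phasor is $W_n+\lambda^{-n}(I_n+s_n/\bar W_n)=W_n+O(n^{-1/2})$. Its modulus is below one for large $n$, which proves the claim.

\textit{\textbf{(c)} The disturbance.} Suppose that a controller is $\rho$-competitive with $\rho\le\vartheta_0\sqrt n/\alpha_0$. By (b), $\mc B(\alpha_0/n)\subseteq\mc S/\rho$. Let $s^0_{\pm n}:=c_0\lambda^n/n$, with no demand elsewhere, and let $V^0(t)$ belong to the closed-loop solution for $s^0$. It satisfies \eqref{eq:limits}, and it solves \eqref{eq:chain} with $\alpha=0$.

Fix $t_1>0$. The average of $\frac14|e^{-j\alpha}V^0_n(t_1)+e^{j\alpha}V^0_{-n}(t_1)|^2$ over $\alpha=\pm\alpha_0$ is at most $\cos^2\alpha_0<\nu^2$. Choose the value $\alpha_1\in\{\pm\alpha_0\}$ that gives the smaller term. Let $V(t)$ solve \eqref{eq:chain} with $\alpha=\alpha_1t/t_1$ and $V_{\pm n}=V^0_{\pm n}(t)$. By \eqref{eq:center}, $|V_0(t_1)|<\nu$ for large $n$.

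Let $s(t)$ be the demand defined in Lemma \ref{lem:mask}. Its interior entries are those of (a). At the terminals, \eqref{eq:center} gives
\[
|s_{\pm n}-s^0_{\pm n}|\le\lambda^n|V_{\pm(n-1)}-V^0_{\pm(n-1)}|\le c_0\lambda^n/n.
\]
Thus $s(t)\in\mc B(\alpha_0/n)$ on $[0,t_1]$, which contradicts Lemma \ref{lem:mask}.

\textit{\textbf{(d)} The constant.} Take the largest $n$ with $2\lambda^{n+1}/(\lambda-1)\le\bar\kappa$, so that $n\sim\ln\bar\kappa/\ln\lambda$. The threshold $\vartheta_0\sqrt n/\alpha_0$, divided by $\sqrt{\frac12\ln\bar\kappa}$, tends to $(\vartheta_0/\alpha_0)\sqrt{2/\ln\lambda}$. By the choice of $\vartheta_0$ and $\alpha_0$, this can be made arbitrarily close to
\[
\nu\cdot\frac{\sqrt{1-\nu^2}}{\arccos\nu}\cdot\sqrt{\frac{2(\lambda-1)}{(\lambda+1)\ln\lambda}}.
\]
The middle factor is at least $\nu$, since $\sin x\ge x\cos x$ on $[0,\pi/2]$. The last factor tends to one as $\lambda\downarrow1$.\hfill$\blacksquare$

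\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}
Take a complete binary tree of depth $n:=\lfloor\log_8\bar\kappa\rfloor$ with root $o$. Each non-leaf is joined to its two children by lines of impedance $j$ and $\tau+j$. Each leaf is joined by a line of impedance $j$ to its own generator bus, where $x_{\mr q}=x'_{\mr d}=1$. Then $\kappa\le2^n(\frac54n+2)\le8^n\le\bar\kappa$. Below, impedances are divided by $j$, so the two kinds of tree line have impedances $1$ and $1-j\tau$.

\textit{\textbf{(a)} An amplified perturbation.} We construct a bus vector $\varphi$ that vanishes at the generator buses, has modulus one at the leaves, and satisfies $L_\tau\varphi=0$ at the other buses.

With its leaf values prescribed, a subtree of height $\ell$ is equivalent to a source behind an impedance $z_\ell$, where $z_0=0$. Put $Z:=1+z_\ell$ and $Z':=Z-j\tau$. Two subtrees with sources $U$ and $U'$ combine into the source $(Z'U+ZU')/(Z+Z')$ behind $z_{\ell+1}=ZZ'/(Z+Z')$. Rotate the leaf values of one subtree so that $Z'U$ and $ZU'$ are aligned. All sources at height $\ell$ then have the same modulus $g_\ell$, with
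\[
g_0=1,\qquad g_{\ell+1}/g_\ell=(|Z|+|Z'|)/|Z+Z'|.
\]

All these impedances lie in the sector $-\arctan\tau\le\arg z\le0$, whose opening angle has cosine at least $0.89$. Hence $g_{\ell+1}/g_\ell\le1/0.89$ and $|z_{\ell+1}|\le\max\{|Z|,|Z'|\}/1.78$. By induction, $|z_\ell|\le2$ and $|Z|,|Z'|\le4$. Since $|\im(\bar ZZ')|=\tau\re Z\ge\tau$,
\[
\Big(\frac{g_{\ell+1}}{g_\ell}\Big)^2-1=\frac{2(|Z||Z'|-\re(\bar ZZ'))}{|Z+Z'|^2}\ge\frac{(\im(\bar ZZ'))^2}{|Z||Z'||Z+Z'|^2}\ge\frac{\tau^2}{1024}.
\]
So $g:=|\varphi_o|=g_n\ge(1+\tau^2/1024)^{n/2}\ge\bar\kappa^{\,c\tau^2}$ for an absolute $c>0$.

Consider a node of height $\ell$ with source $U$, joined to its parent by $w\in\{1,1-j\tau\}$. Its value is $(wU+z_\ell\varphi_{\text{parent}})/(w+z_\ell)$. Since $|w+z_\ell|\ge\max\{|w|,|z_\ell|+0.89\}$, this value satisfies
\[
|\varphi|/g_\ell\le1+0.8\,|\varphi_{\text{parent}}|/g_{\ell+1}.
\]
By induction from the root, $|\varphi|\le5g_\ell$ at height $\ell$. In particular $|\varphi|\le6$ at height one, and so $|(L_\tau\varphi)_k|\le8$ at every bus.

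\textit{\textbf{(b)} Servable demands.} Let $s$ be supported on the leaves and generator buses, with $Q\ge0$ and $|s_k|\le(1-\nu)/4$. Put $W=\nu$ on the binary tree. At the generator bus $i$ of leaf $k$, put $W_i=\nu+s_k/\nu$ and take the internal phasor $W_i+s_k/\nu+s_i/\bar W_i$. This solves \eqref{eq:alg} within \eqref{eq:limits}, so $s\in\mc S$.

\textit{\textbf{(c)} The disturbance.} Suppose that a controller is $\rho$-competitive with $\rho\le(1-\nu)g/120$. Let $s^0_k:=15/g$ at the leaves and generator buses, and zero elsewhere. By (b), $s^0\in\mc S/\rho$. With $V^0$ as in Lemma \ref{lem:mask}, put
\[
V(t):=V^0(t)-\frac t{2t_1}\frac{V^0_o(t)}{\varphi_o}\varphi.
\]
The associated demand is $s=(\bar V/\bar V^0)s^0-\bar V\,L_\tau(V-V^0)$. It is supported on the leaves and generator buses. There $|V_k-V_k^0|\le1/(2g)$, so
\[
|s_k-s^0_k|\le\frac1{2g\nu}\cdot\frac{15}g+\frac32\cdot\frac4g\le\frac{15}g.
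\]
Thus $Q\ge0$ and $|s_k|\le30/g$, and (b) gives $s(t)\in\mc S/\rho$. But $|V_o(t_1)|\le\frac12<\nu$, which contradicts Lemma \ref{lem:mask}.\hfill$\blacksquare$

\end{document}
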